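\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\newcommand\DD{\mathsf{D}}
\newcommand\HH{\mathsf{H}}
\newcommand\ep{\varepsilon}
\newcommand\Ex{\mathbb{E}}
\newcommand\N{\mathbb N}
\newcommand\Z{\mathbb Z}
\newcommand\Prob{\mathbb{P}}
\newcommand\Q{\mathbb{Q}}
\newcommand\ZZ{\mathcal{Z}}
\newcommand\Al{\mathfrak{S}}
\newcommand\qq{\mathfrak{q}}
\newcommand\hh{\mathfrak{h}}
\newcommand\one{\mathbf{1}}

\numberwithin{equation}{section}
\newtheoremstyle{mythm}{9pt}{9pt}{\itshape}{0pt}{\bfseries}{}{ }
  {\thmnumber{(#2)}\thmname{ #1}\thmnote{ #3}}
\newtheoremstyle{mydef}{9pt}{9pt}{\normalfont}{0pt}{\bfseries}{}{ }
  {\thmnumber{(#2)}\thmname{ #1}\thmnote{ #3}}
\theoremstyle{mythm}
\newtheorem{thm}[equation]{Theorem.}
\newtheorem{pro}[equation]{Proposition.}
\newtheorem{lem}[equation]{Lemma.}
\newtheorem{cor}[equation]{Corollary.}
\theoremstyle{mydef}
\newtheorem{dfn}[equation]{Definition.}
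\newtheorem{exa}[equation]{Example.}

\begin{document}
\title[Changing the entropy rate]{A sharp logarithmic bound for changing the entropy rate on an ergodic rooted tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much Kullback-Leibler divergence is needed to change the entropy rate of a base process with variable local entropies. The base process is an irreducible positive recurrent Markov chain, or a stationary ergodic process conditioned on almost any past. No mixing rate is assumed. The alphabet is finite, or countable with uniformly summable local entropies for both processes. Let the base process have rate $h$ and local entropies in $[a,A]$, where $a<h<A$. We show that a perturbation whose entropy rate exists and equals $u$ has divergence at least $(\Psi(u)-o(1))\log_2 n$ up to time $n$, where $\Psi(u)=\max\{\frac{u-h}{A-h},\frac{h-u}{h-a}\}$. One positive recurrent chain attains this for all $u\in[a,A]$. In contrast, for suitable chains the existence of the rate can be destroyed with arbitrarily slowly growing divergence. The main tool is an exponential form of Spitzer's law of large numbers, valid for every integrable stationary ergodic sequence conditionally on its past.
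\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In \cite{HW}, {\sc Hirschler and Woess} extend work of {\sc B\"ocherer and Amjad}~\cite{BA} on the entropy rates of a base process $\Q$ and a perturbation $\Prob$, both viewed as measures on the boundary of a rooted tree. Let $\Prob_n$ and $\Q_n$ be their distributions up to time $n$, and let $\DD_n=\DD(\Prob_n\|\Q_n)$. Under a summability condition, which is void for finite alphabets, \cite[Thm.~5.4]{HW} says that $\DD_n=o(n)$ implies $h(\Prob)=h(\Q)$, provided that the local entropies of $\Q$ are asymptotically constant along the tree.

This hypothesis excludes most Markov chains. When the local entropies vary in an interval $[a,A]$, the estimate of \cite{HW} contains an extra term, proportional to $A-a$, which is not expressed through the divergence. By \cite[Example~4.7]{HW} that term cannot be dropped: even bounded divergence may change the rate. The base process of that example consists of two parts that never communicate. We determine how far the comparison can be improved when the base process is ergodic.

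The answer lies on a logarithmic scale. Let $\Q$ be an irreducible positive recurrent Markov chain with a given starting state, or a stationary ergodic process given almost any past. Let $h\in(a,A)$ be its entropy rate, and put
\begin{equation}\label{eq:Psi}
\Psi(u)=\max\Bigl\{\frac{u-h}{A-h}\,,\,\frac{h-u}{h-a}\Bigr\}.
\end{equation}
Under the summability condition of \cite{HW}, we prove that for every $\ep>0$ there is $C$ such that for all $n$,
\begin{equation}\label{eq:main}
\sum_{k=1}^n\frac1k\Bigl(\Psi\Bigl(\frac{\HH(\Prob_k)}{k}\Bigr)-\ep\Bigr)^{\!+}\le \DD_n\ln 2+C\,.
\end{equation}
The perturbation need not be stationary or Markovian, and for a finite alphabet $C$ does not depend on it. In particular, if $h(\Prob)$ exists, then
$$
|h(\Prob)-h(\Q)|\le (A-a)\,\liminf_{n\to\infty}\frac{\DD_n}{\log_2 n}\,.
$$
Thus, for these base processes, the extra term of \cite{HW} can be replaced by a divergence term after all.

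Our examples show that one cannot go further. (1) For any $0<a<h<A$ there is a positive recurrent chain for which each rate $u\in[a,A]$ is obtained with $\DD_n/\log_2 n\to\Psi(u)$. (2) For every prescribed growth to infinity, there are such a chain and a perturbation of at most that divergence for which $\HH(\Prob_n)/n$ oscillates between $a$ and $A$. The factor $\ln 2$ in \eqref{eq:main} is optimal even within that growth. (3) For null recurrent chains, and for stationary ergodic processes without conditioning on the past, the rate itself can be changed with arbitrarily slowly growing divergence.

The setting is described in \S\ref{sec:setting}. In \S\ref{sec:gaps} we present the main tool, Theorem~\ref{thm:erg}. Give weight $1/k$ to each time $k$ at which an ergodic average deviates from its mean by a fixed amount. Then, conditionally on the past, the total weight has exponential moments of every order $\lambda<1$. The lower bound is Theorem~\ref{thm:main} in \S\ref{sec:bound}, and the examples are in \S\ref{sec:sharp}. The three theorems are proved in the Appendix.

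Let us relate this to other work. Finite divergence implies absolute continuity, and it is classical that this preserves the entropy rate of an ergodic finite-alphabet process; see {\sc Gray and Kieffer}~\cite{GK}. Unbounded divergence is usually handled through a rate of convergence in the ergodic theorem. Exponential rates lead to linear lower bounds, as in the positive-divergence property of {\sc Marton and Shields}~\cite{MS}. This property fails for general ergodic processes; see {\sc Xu}~\cite{Xu}. Polynomial rates follow from higher moments of regeneration times; see {\sc L\"ocherbach and Loukianova}~\cite{LL}. Ergodicity alone gives no rate, by {\sc Krengel}~\cite{Kr}, so our argument has to use all times together.

There are universal bounds on the number of \emph{fluctuations} of ergodic averages; see \cite{Iv}, \cite{JKRW}, \cite{KW} and {\sc Hochman}~\cite{Ho}. These do not limit how long a deviation lasts. {\sc Estrada and H\"ogele}~\cite{EH} count deviation times, starting from summable deviation probabilities. For independent variables, finiteness of the \emph{mean} of our total weight is a theorem of {\sc Spitzer}~\cite{Sp}. To our knowledge, neither Theorem~\ref{thm:erg} nor a lower bound of the type \eqref{eq:main} has appeared before.

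\section{Sources, trees, and entropies}\label{sec:setting}

\noindent\textbf{A. Ergodic sources}

\begin{dfn}\label{def:source}
A \emph{source} consists of a finite or countable alphabet $\Al$, a standard Borel space $\ZZ$ of states, probability vectors $\qq(\cdot|z)$ on $\Al$ depending measurably on $z\in\ZZ$, and a measurable map $(z,s)\mapsto zs$ from $\ZZ\times\Al$ to $\ZZ$. In state $Z_{n-1}$ it emits a letter $X_n$ with distribution $\qq(\cdot|Z_{n-1})$ and moves to $Z_n=Z_{n-1}X_n\,$. An \emph{ergodic source} comes in addition with a probability measure $\nu$ on $\ZZ$ such that the Markov chain $(Z_n)$, started with $\nu$, is stationary and ergodic.
\end{dfn}

There are two main cases. For an irreducible positive recurrent Markov chain, take $\ZZ=\Al$ and $zs=s$, with $\nu$ the stationary distribution. Here ``$\nu$-almost every state'' means every state. For a stationary ergodic process $(X_n)_{n\in\Z}$ with values in $\Al$, take $Z_n=(\dots,X_{n-1},X_n)$, and let $\qq(\cdot|z)$ be the conditional distribution of the next letter.

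We write $\Q=\Q^z$ for the distribution of $(X_n)_{n\ge1}$ when $Z_0=z$. The words of positive probability form a tree $T$, rooted at the empty word, and $\Q$ is a measure on its space of ends $\partial T$. Once $z$ is fixed, $Z_k$ is a function of the first $k$ letters. For $f:\ZZ\to\mathbb R$, the averages
$$
\bar f_k=\frac1k\sum_{i=0}^{k-1}f(Z_i)
$$
are therefore functions on $\partial T$. The \emph{local entropy} of a state is $\hh(z)=\HH\bigl(\qq(\cdot|z)\bigr)$. Entropies and divergences are measured in bits.

\medskip
\noindent\textbf{B. Perturbations}
\smallskip

A \emph{perturbation} is any probability measure $\Prob$ on $\partial T$. Its entropy rate is $h(\Prob)=\lim_n\HH(\Prob_n)/n$, if the limit exists. Let $p(\cdot|x)$ and $q(\cdot|x)$ be the forward transition probabilities of $\Prob$ and $\Q$ at $x\in T$. At vertices that $\Prob$ does not reach, we set $p=q$. Let $\HH_p(x)$ and $\HH_q(x)$ be their entropies and $\DD_{p,q}(x)$ their divergence. The chain rules read
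\begin{equation}\label{eq:chain}
\HH(\Prob_k)=\Ex_{\Prob}\sum_{i=0}^{k-1}\HH_p(X_1\cdots X_i)\,,\qquad
\DD_k=\Ex_{\Prob}\sum_{i=0}^{k-1}\DD_{p,q}(X_1\cdots X_i)\,.
\end{equation}
In particular, $\DD_k$ is non-decreasing. If the source is ergodic and $\hh$ is bounded, then \eqref{eq:chain} and Birkhoff's theorem give $h(\Q^z)=\int\hh\,d\nu$ for $\nu$-almost every $z$.

As in \cite{HW}, we say that the local entropies are \emph{uniformly summable} if for each $\ep>0$ there is $M_\ep\in\N$ with the following property: every $x\in T$ has a set of at most $M_\ep$ successors outside of which the series $\HH_p(x)$ and $\HH_q(x)$ each contribute less than $\ep$. For a finite alphabet, $M_\ep=|\Al|$ will do. Under this condition, all local entropies are at most $H^*=M_1+1$.

The next lemma is the part of the method of \cite{HW} that we use; compare \cite[Lemma~6.1]{HW}.

\begin{lem}\label{lem:local}
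Assume uniform summability. For each $\eta>0$ there is $K$, depending only on $\eta$ and the numbers $M_\ep\,$, such that for all $k$,
$$
\Bigl|\frac{\HH(\Prob_k)}{k}-\Ex_{\Prob}\,\bar\hh_k\Bigr|\le\eta+\min\Bigl\{H^*,\,K\frac{\DD_k}{k}\Bigr\}.
$$
In particular, the left hand side tends to $0$ if $\DD_k=o(k)$.
\end{lem}

\begin{proof}
Let $\ep=\eta/3$. Choose $\delta>0$ such that $t\log_2(1/t)$ varies by at most $\ep/M_\ep$ on subintervals of $[0,1]$ of length $\delta$. If $\|p(\cdot|x)-q(\cdot|x)\|_1\le\delta$, then $|\HH_p(x)-\HH_q(x)|\le\eta$. Otherwise $\DD_{p,q}(x)\ge\delta^2/(2\ln2)$ by Pinsker's inequality. With $K=2H^*\delta^{-2}\ln 2$, we get in both cases
$$
|\HH_p(x)-\HH_q(x)|\le\min\{H^*,\,\eta+K\DD_{p,q}(x)\}.
$$
Now use \eqref{eq:chain} and $\HH_q(X_1\cdots X_i)=\hh(Z_i)$.
\end{proof}

\section{Gaps and deviation times}\label{sec:gaps}

\noindent\textbf{A. Gaps of a stationary set}
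\smallskip

A random set $R\subset\Z$ is \emph{stationary} if $R-1$ has the same distribution as $R$. By the lemma of {\sc Kac}~\cite{Ka}, the distance from $0$ to the next point of $R$ has integral at most $1$ over the event $[0\in R]$. We need a version that sees the gaps at all scales at once. The idea that holes at many scales make a set small is familiar from mean porosity; see {\sc Koskela and Rohde}~\cite{KR}. What matters below is that $\beta/\ln b\to1$ as $b\to\infty$.

\begin{lem}\label{lem:gap}
Let $R\subset\Z$ be stationary, let $b\ge3$ be an integer, and put
$$
N(R)=\bigl|\{j\ge0: R\cap[b^j,b^{j+2}]=\emptyset\}\bigr|\,,\qquad\beta=(1-1/b)(\ln b-1)\,.
$$
Then $\;\Ex\bigl(\one_{[0\in R]}\,e^{\beta N(R)}\bigr)\le1$.
\end{lem}

\begin{proof}
Fix $J\ge2$. The $b$-adic subintervals of $\{0,\dots,b^J-1\}$ form a $b$-ary tree of height $J$ whose leaves are the single points. Call an interval \emph{occupied} if it meets $R$. Number the successors of an occupied interval $0,\dots,b-1$ from right to left. If the rightmost occupied successor has number $d$, give it weight $(d+1)/b$. Give weight $1/b$ to each of the other occupied successors, of which there are at most $b-1-d$. These weights add up to at most $1$. Hence so do the products of the weights along the geodesics from the root to the occupied leaves.

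Write a leaf as $x=b^J-1-u_J\,$, where $u_j=\sum_{i<j}d_i\,b^i$ and $d_i\in\{0,\dots,b-1\}$. Its ancestor of length $b^j$, $j<J$, has number $d_j$ and right endpoint $x+u_j\,$. If $x\in R$, this ancestor is a rightmost occupied successor precisely when $(R-x)\cap(u_j,u_{j+1}]=\emptyset$. Thus
$$
b^{-J}\sum_{d_0,\dots,d_{J-1}}\one_{[0\in R-x]}\prod_{j<J\,:\,(R-x)\cap(u_j,u_{j+1}]=\emptyset}(d_j+1)\;\le\;1\,.
$$
Take expectations. By stationarity, $R-x$ may be replaced by $R$ in each term. We obtain
\begin{equation}\label{eq:kraft}
\Ex\bigl(\one_{[0\in R]}\,\Pi\bigr)\le1\,,\quad\text{where}\quad
\Pi=\prod_{j<J\,:\,R\cap(u_j,u_{j+1}]=\emptyset}(d_j+1)
\end{equation}
and the digits are now uniform random variables, independent of each other and of $R$.

Suppose that $j\le J-2$ and $R\cap[b^j,b^{j+2}]=\emptyset$. If $d_j\ge1$, then $b^j\le u_{j+1}\le u_{j+2}<b^{j+2}$, so that $\Pi$ contains the factor $d_{j+1}+1$. Each such $j$ therefore contributes at least $\one_{[d_j\ge1]}\ln(d_{j+1}+1)$ to $\ln\Pi$. The mean of this contribution is $(1-1/b)\,b^{-1}\ln b!\ge\beta$. If $N_J$ is the number of these $j$, Jensen's inequality gives $\Ex(\Pi\,|\,R)\ge e^{\beta N_J}$. Insert this in \eqref{eq:kraft} and let $J\to\infty$.
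\end{proof}

\noindent\textbf{B. An exponential law of large numbers}
\smallskip

We apply the lemma to the set of times from which all backward averages look typical. A deviation of the forward average at time $k$ forces a long gap in that set just after $k$. This leads to the following result.

\begin{thm}\label{thm:erg}
Let $(Y_n)_{n\in\Z}$ be a stationary ergodic sequence of integrable real random variables with mean $0$. Let $\mathcal F$ be a $\sigma$-algebra for which all $Y_n\,$, $n<0$, are measurable. For $\eta>0$, put
$$
W_\eta=\sum_{k=1}^\infty\frac1k\,\one_{[\,|Y_0+\dots+Y_{k-1}|>\eta k\,]}\,.
$$
Then $\Ex\bigl(e^{\lambda W_\eta}\,\big|\,\mathcal F\bigr)<\infty$ almost surely, for every $\lambda\in(0,1)$.
\end{thm}

\begin{exa}\label{ex:endpoint}
The theorem fails for $\lambda=1$. Take independent copies $Y_n$ of a variable $Y\ge-1$ with mean $0$ and $\Ex(Y\ln^+Y)=\infty$. Then $W_1$ is independent of the past, and $c=\prod_{n\ge1}\Pr[Y\le4n]>0$. Suppose that $n\ge1$ is the first index with $Y_{n-1}>4n$. Then every $k$ with $n\le k<Y_{n-1}/2$ contributes to $W_1\,$, whence $e^{W_1}\ge Y_{n-1}/(2n)$. Therefore
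$$
\Ex\bigl(e^{W_1}\bigr)\ge c\sum_{n\ge1}\frac{1}{2n}\,\Ex\bigl(Y\one_{[Y>4n]}\bigr)=\infty\,.
$$
\end{exa}

\begin{pro}\label{pro:transfer}
Consider an ergodic source and a $\nu$-integrable function $f$. For $\nu$-almost every $z$, all $\eta>0$ and all $\lambda\in(0,1)$, there is $C_0<\infty$ such that for every perturbation $\Prob$ of $\Q^z$ and every $n$,
$$
\lambda\sum_{k=1}^n\frac1k\,\Prob\Bigl[\,\Bigl|\bar f_k-\int f\,d\nu\Bigr|>\eta\Bigr]\le\DD_n\ln2+C_0\,.
$$
\end{pro}

\begin{proof}
Extend the stationary chain $(Z_n)$ to all $n\in\Z$. Apply Theorem~\ref{thm:erg} to $Y_n=f(Z_n)-\int f\,d\nu$ and $\mathcal F=\sigma(Z_n:n\le0)$. By the Markov property, $C_0=\ln\Ex_{\Q^z}(e^{\lambda W_\eta})$ is finite for $\nu$-almost every $z$. The exceptional set can be chosen for all rational $\eta,\lambda$ at once, hence by monotonicity for all $\eta,\lambda$.

For a bounded function $G$ of the first $n$ letters, Jensen's inequality gives the standard bound $\Ex_{\Prob}(G)\le\DD_n\ln2+\ln\Ex_{\Q}(e^G)$. Take for $G$ the $n$-th partial sum of $\lambda W_\eta\,$.
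\end{proof}

\section{The lower bound -- consequences and variants}\label{sec:bound}

With $\Psi$ as in \eqref{eq:Psi}, denote the left hand side of \eqref{eq:main} by $\Sigma_n(\Prob,\ep)$.

\begin{thm}\label{thm:main}
Consider an ergodic source with $a\le\hh\le A<\infty$ on $\ZZ$ and $a<h<A$, where $h=\int\hh\,d\nu$. For $\nu$-almost every $z$, the following holds with $\Q=\Q^z$. If $\Prob$ is a perturbation such that the local entropies of $\Prob$ and $\Q$ are uniformly summable, then for all $\ep>0$ and $n\in\N$,
$$
\Sigma_n(\Prob,\ep)\le\DD_n\ln2+C\,.
$$
The constant $C$ depends only on the source, on $z$, $a$, $A$, $\ep$, and on the numbers $(M_\delta)_{\delta>0}$ in the summability condition.
\end{thm}

Dividing by $\ln n$, and letting first $n\to\infty$ and then $\ep\to0$, we get the following.

\begin{cor}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}:

\emph{(a)} If $h(\Prob)$ exists, then $\;\liminf_n\DD_n/\log_2n\ge\Psi\bigl(h(\Prob)\bigr)$.

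\emph{(b)} If $\DD_n=o(\log n)$, then for each $\ep>0$ the set of all $k$ with $|\HH(\Prob_k)/k-h|>\ep$ has logarithmic density $0$.
\end{cor}

If $\DD_n$ is bounded, one has ordinary convergence in (b). Indeed, $\Prob$ is then absolutely continuous with respect to $\Q$, so that $\bar\hh_k\to h$ holds $\Prob$-almost surely, and Lemma~\ref{lem:local} applies. Theorem~\ref{thm:sharp} will show that no bound tending to infinity guarantees this for all ergodic sources.

\medskip
\noindent\textbf{A. Initial distributions}
\smallskip

Let $\Q$ be an irreducible positive recurrent chain whose first state $X_1$ is random, as in \cite[Application~5.5(b)]{HW}. Keep the other assumptions. Then \eqref{eq:main} remains true, with $C$ depending also on $\Prob_1\,$.

To see this, let $\Prob^s$ be the distribution of $(X_2,X_3,\dots)$ given $X_1=s$. We have
$$
\frac{\HH(\Prob_{k+1})}{k+1}=\sum_s\Prob_1(s)\frac{\HH(\Prob^s_k)}{k}+O(1/k)\,,\qquad
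\DD_{n+1}\ge\sum_s\Prob_1(s)\,\DD(\Prob_n^s\|\Q^s_n)\,.
$$
Choose a finite set $F$ with $\Prob_1(\Al\setminus F)\max_{[0,H^*]}\Psi\le\ep/2$. Use convexity of $\Psi$, and apply Theorem~\ref{thm:main} with $\ep/2$ to the finitely many $\Prob^s$, $s\in F$.

\medskip
\noindent\textbf{B. Length functions}
\smallskip

Give the edges that leave a vertex in state $z$ the length $\ell(z)$, where $\ell$ is measurable and $0<c_1\le\ell\le c_2\,$. The expected length up to time $k$ is $\ell(\Prob_k)=k\,\Ex_{\Prob}\,\bar\ell_k\,$. Put $h_\ell=h/\int\ell\,d\nu$ and $f=\hh-h_\ell\,\ell$, so that $\int f\,d\nu=0$. Lemma~\ref{lem:local} bounds the difference between $\bigl(\HH(\Prob_k)-h_\ell\,\ell(\Prob_k)\bigr)/k$ and $\Ex_{\Prob}\,\bar f_k\,$. Hence the proof of Theorem~\ref{thm:main} applies to the former quantity, with $f$ in place of $\hh$, with $0$ in place of $h$, and with bounds $a<0<A$ for $f$. In particular, $\DD_n=o(\log n)$ implies that $\HH(\Prob_k)/\ell(\Prob_k)\to h_\ell$ in the sense of Corollary~\ref{cor:main}(b).

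\medskip
\noindent\textbf{C. Ergodic perturbations}
\smallskip

The positive-divergence property of \cite{MS} asks that every other ergodic process diverge from the given one at a linear rate. After conditioning on the past, a logarithmic version always holds. No assumption on entropies is needed here.

\begin{cor}\label{cor:posdiv}
Let $\overline\Q$ be a stationary ergodic process on a countable alphabet, and let $\Q^z$ be its conditional distribution given the past $z$. For almost every $z$, every stationary ergodic $\Prob\ne\overline\Q$ satisfies
$$
\liminf_{n\to\infty}\DD(\Prob_n\|\Q_n^z)/\log_2n\ge1\,.
$$
\end{cor}

\begin{proof}
If $\Prob$ is not carried by $\partial T$, the divergence is eventually infinite. Otherwise, use Proposition~\ref{pro:transfer} for the countably many functions $f$ which indicate that the past ends with a given word. Some word has different probabilities under $\Prob$ and $\overline\Q$. For that word and small $\eta$, the probabilities in the proposition tend to $1$. Now let $\lambda\to1$.
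\end{proof}

\section{Sharpness}\label{sec:sharp}

\noindent\textbf{A. Alternating sources}
\smallskip

Call $(t_k)_{k\ge0}$ an \emph{$r$-tail} if $t_0=1$, $t_k\to0$ and $(1-r)t_k\le t_{k+1}<t_k$ for all $k$. Every countable convex combination of sequences $e^{-k/c}$ with $c\ge1/r$ is an $r$-tail.

Given $0<a<A$, fix $r\in(0,1/2]$ with $\HH(r,1-r)<a$, and an integer $M\ge4^A$. Let $\Al=\{0,\dots,M\}$. A strictly positive probability vector on $\Al$ with mass $\rho\in(0,r]$ at $0$ has entropy $\HH(\rho,1-\rho)+(1-\rho)H'$, where $H'$ can be any number in $(0,\log_2M]$. So for each such $\rho$, both values $a$ and $A$ can be attained.

Two $r$-tails $t^+$ and $t^-$ define an \emph{alternating source}. Its states are the pairs $(\sigma,k)$ with $\sigma\in\{+,-\}$ and $k\ge0$, and it starts at $(+,0)$. In state $(\sigma,k)$, the letter $0$ has probability $1-t^\sigma_{k+1}/t^\sigma_k$ and leads to $(-\sigma,0)$. All other letters lead to $(\sigma,k+1)$. Their probabilities are positive and chosen so that
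$$
\hh(+,k)=A\,,\qquad\hh(-,k)=a\,.
$$
A sojourn in the sign $\sigma$ lasts more than $k$ steps with probability $t_k^\sigma\,$. The chain $(Z_n)$ is irreducible and recurrent, with invariant measure $(\sigma,k)\mapsto t_k^\sigma\,$. It is positive recurrent precisely when both sums $\mu^\pm=\sum_kt^\pm_k$ are finite, and then
\begin{equation}\label{eq:rate}
h(\Q)=\frac{\mu^+A+\mu^-a}{\mu^++\mu^-}\,.
\end{equation}
The pairs $(X_n,Z_n)$ form an irreducible Markov chain with the same tree and the same type of recurrence. So these examples are ordinary Markov chains with $M+1$ transitions from each state.

\begin{thm}\label{thm:sharp}
Let $0<a<h<A$, and let $g_n>0$ tend to infinity. There is a positive recurrent alternating source $\Q$ with local entropies $a$ and $A$ and entropy rate $h$ which has the following properties.

\emph{(a)} For every $u\in[a,A]$ there is a perturbation with $h(\Prob)=u$ and $\DD_n/\log_2n\to\Psi(u)$.

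\emph{(b)} There is a perturbation with $\DD_n\le g_n$ for all $n$ and $\DD_n\to\infty$, such that
$$
\liminf_{n\to\infty}\frac{\HH(\Prob_n)}{n}=a\,,\qquad\limsup_{n\to\infty}\frac{\HH(\Prob_n)}{n}=A\,,\qquad
\limsup_{n\to\infty}\frac{\Sigma_n(\Prob,\ep)}{\DD_n\ln2}\ge1-\ep
$$
for every $\ep\in(0,1)$.
\end{thm}

\noindent\textbf{B. The role of the hypotheses}
\smallskip

In both examples below, $g_n\to\infty$ is arbitrary, and we may assume $g_n\le\sqrt n$. We use the fact that the remainders of a convergent positive series can tend to $0$ as slowly as we wish.

\begin{exa}\label{ex:null}
\emph{Recurrence is not enough.} Choose a convex combination $t_k^+=\sum_{2^i\ge1/r}w_i\,e^{-k/2^i}$ with $t_n^+\ge2^{-g_n}$ for large $n$. This is possible because $t^+_n\ge e^{-1}\sum_{2^i\ge n}w_i\,$. The averages $s_n=(t_0^++\dots+t_n^+)/(n+1)$ decrease strictly to $0$, and
$$
(n+2)s_{n+1}\ge1+(1-r)(n+1)s_n\ge(1-r)(n+2)s_n\,.
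$$
Hence $t^-_n=\sqrt{s_n}$ is an $r$-tail. It is not summable, so the alternating source is null recurrent.

The number of positive sojourns begun before time $n$ is at most the index of the first negative sojourn longer than $n$. That index has mean $1/t_n^-$ and is independent of the lengths of the positive sojourns. Each of those lengths, truncated at $n$, has mean at most $(n+1)s_n\,$. So the expected time spent in the sign $+$ before time $n$ is at most $(n+1)\sqrt{s_n}=o(n)$, and $h(\Q)=a$.

Let $\Prob$ arise from $\Q$ by conditioning each transition on a non-zero letter. Then $\DD_n=\log_2(1/t_n^+)\le g_n$ for large $n$, while $h(\Prob)=A$ by Lemma~\ref{lem:local}.
\end{exa}

\begin{exa}\label{ex:hidden}
\emph{The past must be given.} Let $\gamma_i\ge i^{-2}$ be summable, and let $t_k=c\sum_{i\ge1}\gamma_i2^{-i}e^{-k/2^i}$, with $c$ such that $t_0=1$. Take the states $k\ge0$ and the alphabet $\{0,1,2\}$. In state $k$, the letter $0$ has probability $\rho_k=1-t_{k+1}/t_k\in(0,1/2]$ and leads to state $0$. The letters $1$ and $2$ are equally likely and lead to $k+1$. This source is ergodic, with $\nu(k)$ proportional to $t_k\,$.

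The process $\overline\Q=\sum_k\nu(k)\,\Q^k$ is stationary and ergodic, and its past determines the state. Hence $h(\overline\Q)=\int\hh\,d\nu$. This exceeds $1$, because $\hh(k)=\HH(\rho_k,1-\rho_k)+1-\rho_k>1$. Let $\Prob$ be fair coin tossing on $\{1,2\}$, so that $h(\Prob)=1$. Then
$$
\DD(\Prob_n\|\overline\Q_n)=\log_2\frac{\sum_{k\ge0}t_k}{\sum_{k\ge n}t_k}\le O(1)-\log_2\sum_{2^i\ge n}\gamma_i\,.
$$
For a suitable choice of $(\gamma_i)$, this is at most $g_n$ for large $n$.

On the other hand, $\DD(\Prob_n\|\Q^k_n)=\log_2(t_k/t_{k+n})\le\log_2n+O(\log\log n)$ for each $k$. So the constant $1$ in Corollary~\ref{cor:posdiv} is also optimal.
\end{exa}

\section{Appendix}\label{sec:appendix}

\begin{proof}[\rm\textbf{Proof of Theorem \ref{thm:erg}}]
Since $\lambda<1$, we can choose $b$ in Lemma~\ref{lem:gap} so large that $\lambda(1+\ln b)\le\beta$. Put $\delta=\eta/(4b^3)$. For $L\in\N$, consider the stationary set
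$$
R_L=\bigl\{n\in\Z:\ |Y_{n-m}+\dots+Y_{n-1}|\le\delta m+L\ \text{ for all }m\ge1\bigr\}.
$$
The events $[0\in R_L]$ belong to $\mathcal F$. By Birkhoff's theorem for the reversed sequence, their union has probability $1$.

Suppose that $n\in R_L\cap[k,b^3k]$. The sum $Y_0+\dots+Y_{k-1}$ is the difference of the sums over $[0,n)$ and $[k,n)$. Both end at $n-1$ and have at most $n$ terms, so that
$$
|Y_0+\dots+Y_{k-1}|\le2\delta n+2L\le\eta k/2+2L\,.
$$
Consequently, if $k\ge4L/\eta$ contributes to $W_\eta\,$, then $R_L$ misses $[k,b^3k]$. If $b^{j-1}\le k<b^j$, this interval contains $[b^j,b^{j+2}]$, so that $j$ is counted in $N(R_L)$. The sum of $1/k$ over $b^{j-1}\le k<b^j$ is at most $1+\ln b$. Therefore
$$
W_\eta\le c_L+(1+\ln b)\,N(R_L)\,,\quad\text{where}\quad c_L=\sum_{1\le k<4L/\eta}\frac1k\,.
$$
Lemma~\ref{lem:gap} yields $\Ex\bigl(\one_{[0\in R_L]}\,e^{\lambda W_\eta}\bigr)\le e^{\lambda c_L}$. Thus $\Ex(e^{\lambda W_\eta}|\mathcal F)$ is almost surely finite on $[0\in R_L]$, for every $L$.
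\end{proof}

\begin{proof}[\rm\textbf{Proof of Theorem \ref{thm:main}}]
Let $z$ be a state for which Proposition~\ref{pro:transfer} holds with $f=\hh$. We may assume $\ep<1$ and $\DD_n<\infty$. The function $\Psi$ is convex, vanishes at $h$, and is at most $1$ on $[a,A]$. It has Lipschitz constant $\kappa=1/\min\{A-h,h-a\}$. Put
$$
\eta=\frac{\ep}{4\kappa}\,,\qquad\lambda=1-\frac\ep4\,,\qquad\theta_k=\Prob\bigl[\,|\bar\hh_k-h|>\eta\bigr].
$$
As $\bar\hh_k$ takes its values in $[a,A]$, we have
$$
\Psi(\Ex_{\Prob}\,\bar\hh_k)\le\Ex_{\Prob}\,\Psi(\bar\hh_k)\le\kappa\eta+\theta_k\,.
$$
For $k\le n$, combine this with Lemma~\ref{lem:local} and $\DD_k\le\DD_n\,$. Since $\theta_k-\ep/2\le(1-\ep/2)\theta_k\,$, we get
\begin{equation}\label{eq:term}
\Bigl(\Psi\Bigl(\frac{\HH(\Prob_k)}{k}\Bigr)-\ep\Bigr)^{\!+}\le\Bigl(1-\frac\ep2\Bigr)\theta_k+\kappa\min\Bigl\{H^*,K\frac{\DD_n}{k}\Bigr\}.
\end{equation}
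Splitting the next sum at $k=\lfloor\DD_n\rfloor+1$ shows that
$$
\sum_{k\ge1}\frac1k\min\Bigl\{H^*,K\frac{\DD_n}{k}\Bigr\}\le H^*\bigl(1+\ln(1+\DD_n)\bigr)+K\,.
$$
Now sum \eqref{eq:term} with the weights $1/k$ and apply Proposition~\ref{pro:transfer}:
$$
\Sigma_n(\Prob,\ep)\le\frac{1-\ep/2}{1-\ep/4}\,\bigl(\DD_n\ln2+C_0\bigr)+\kappa H^*\bigl(1+\ln(1+\DD_n)\bigr)+\kappa K\,.
$$
The fraction is smaller than $1$. Hence the right hand side minus $\DD_n\ln2$ is bounded above as a function of $\DD_n\ge0$, by a constant with the stated dependence.
\end{proof}

\begin{proof}[\rm\textbf{Proof of Theorem \ref{thm:sharp}}]
Replacing $g_n$ by $\min\{\sqrt n,\inf_{k\ge n}g_k\}$, we may assume that $g_n$ is non-decreasing and at most $\sqrt n$.

\smallskip
\emph{The source.} Choose an infinite set $I\subset\N$ and a summable sequence $(\gamma_i)$ such that $\gamma_i\ge i^{-2}$ for all $i$, and $\gamma_i\ge2^{-\sqrt{g_i}}$ for $i\in I$. Take $i_0$ with $2^{i_0}\ge1/r$ and $w=\sum_{i\ge i_0}\gamma_i2^{-i}<1$. For $c_+,c_-\ge1/r$, define the $r$-tails
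$$
t_k^\pm=(1-w)\,e^{-k/c_\pm}+\sum_{i\ge i_0}\gamma_i\,2^{-i}e^{-k/2^i}.
$$
The sum $\mu^\pm$ is finite, is continuous in $c_\pm\,$, and tends to infinity with $c_\pm\,$. We can therefore arrange that $\mu^+/\mu^-=(h-a)/(A-h)$. Then $h(\Q)=h$ by \eqref{eq:rate}. Moreover,
\begin{equation}\label{eq:tail}
t_k^\pm\ge e^{-1}\gamma_i\,2^{-i}\quad\text{whenever }i\ge i_0\text{ and }k\le2^i.
\end{equation}

\smallskip
\emph{Part (a).} Let $\Prob^+$ arise from $\Q$ by conditioning each transition on a non-zero letter. Let $\Prob^-$ emit $0$ first and then proceed in the same way. Then
$$
\DD(\Prob^+_n\|\Q_n)=-\log_2t_n^+\,,\qquad\DD(\Prob_n^-\|\Q_n)=-\log_2\bigl((1-t_1^+)\,t^-_{n-1}\bigr).
$$
By \eqref{eq:tail} and $\gamma_i\ge i^{-2}$, both are at most $\log_2n+O(\log\log n)$. The mean of $\bar\hh_n$ tends to $A$ under $\Prob^+$, to $a$ under $\Prob^-$, and to $h$ under $\Q$. Set
$$
\Prob=\bigl(1-\Psi(u)\bigr)\,\Q+\Psi(u)\,\Prob^\pm,
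$$
with the sign $+$ if $u\ge h$ and $-$ otherwise. Then $\Ex_{\Prob}\,\bar\hh_n\to u$. Convexity of the divergence gives $\DD_n\le\Psi(u)\log_2n+O(\log\log n)$. So $h(\Prob)=u$ by Lemma~\ref{lem:local}, and Corollary~\ref{cor:main}(a) provides the matching lower bound.

\smallskip
\emph{Part (b).} We define $\Prob$ successively up to levels $0=n_0<n_1<\dots$ of the tree. Suppose that it has been defined up to level $n_{j-1}\,$, with $\DD_n\le g_n$ for $1\le n\le n_{j-1}\,$. Put $d=\DD_{n_{j-1}}\,$, where $\DD_0=0$.

The distribution of $Z_{n_{j-1}}$ has finite support, so it is bounded by a multiple of $\nu$. If we continue with the transitions of $\Q$, the same bound holds at all later times. Hence there is a finite set $F$ of states which, at each of those times, has probability at least $1-1/j$.

Let $\sigma=+$ for even $j$ and $\sigma=-$ for odd $j$. For a large $i\in I$ with $i>n_{j-1}\,$, put
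$$
l=\lfloor g_i/2\rfloor\,,\qquad n_j=2^i,\qquad m=2^{i-l}\ge2^{i/2}.
$$
Let $E$ be the event that $Z_{n_j}=(\sigma,n_j-k)$ for some $k$ with $i<k\le m$. On $E$, the sign equals $\sigma$ at all times from $m$ to $n_j\,$. If $x$ is a vertex at level $i$ whose state $z$ lies in $F$, then
$$
\Q(E\,|\,x)=\sum_{k=i+1}^{m}\Q^z\bigl[Z_{k-i}=(\sigma,0)\bigr]\;t^\sigma_{n_j-k}
\ge\frac{\nu(\sigma,0)\,m}{2}\cdot\frac{\gamma_i}{e\,2^i}\ge c\,2^{-l-\sqrt{g_i}},
$$
where $c=\nu(\sigma,0)/(2e)$. The first inequality holds for all large $i$, by \eqref{eq:tail} and the ergodic theorem for the finitely many starting states in $F$.

We let $\Prob$ follow the transitions of $\Q$ from level $n_{j-1}$ to level $i$. From a vertex $x$ at level $i$, it proceeds to level $n_j$ according to $\Q(\cdot\,|\,x,E)$ if the state of $x$ is in $F$, and according to $\Q(\cdot\,|\,x)$ otherwise. Then $\Prob(E)\ge1-1/j$. By the chain rule, $\DD_n=d$ for $n_{j-1}\le n\le i$, and
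$$
\DD_{n_j}\le d+l+\sqrt{g_i}+\log_2(1/c)\,.
$$
We fix $i$ so large that, in addition, $l\ge j^2$ and the right hand side is at most $(1+1/j)\,l$. Since $2l\le g_i\,$, we now have $\DD_n\le g_n$ for all $n\le n_j\,$. This completes the construction.

As $\DD_n\le\sqrt n$, Lemma~\ref{lem:local} gives $\HH(\Prob_n)/n-\Ex_{\Prob}\,\bar\hh_n\to0$. In particular, all limit points of $\HH(\Prob_n)/n$ lie in $[a,A]$. For $jm\le k\le n_j\,$, the mean $\Ex_{\Prob}\,\bar\hh_k$ is within $2(A-a)/j$ of $A$ when $j$ is even, and of $a$ when $j$ is odd. This proves the statements on the lower and upper limits of $\HH(\Prob_n)/n$. It also shows that $\Psi(\HH(\Prob_k)/k)\to1$ uniformly in that range of $k$, as $j\to\infty$. Using $l\ge j^2$, we conclude that
$$
\Sigma_{n_j}(\Prob,\ep)\ge\bigl(1-\ep-o(1)\bigr)\ln\frac{n_j}{jm}=\bigl(1-\ep-o(1)\bigr)\,l\ln2\,.
$$
This tends to infinity, so $\DD_n\to\infty$ by Theorem~\ref{thm:main}. Together with $\DD_{n_j}\le(1+1/j)\,l$, it gives the last assertion.
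\end{proof}

\end{document}
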